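\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{When Do Replica Equations Close?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact treatments of zero-dimensional replica field theories rely on an
ordinary differential equation in which the number $n$ of replicas is
only a parameter. We determine when an algebraic equation of this kind
exists for $\beta=2$ eigenvalue integrals with the weight
$\lambda^\alpha e^{-V(\lambda)-\omega\lambda}$ and a hard edge at the
origin, assuming that $V'$ is independent of $n$, meromorphic in the
plane and regular on the integration domain. It exists if and only if
$V'$ is rational. On the bosonic domain $[0,\infty)$, its least possible
order is $2\deg V'$ minus the number of simple poles of $V'$ with an
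integer residue. The lower bound counts instantons at positive and at
negative $n$. For the chiral unitary $\sigma$ model at zero topological
charge, bosonic or fermionic, a single-trace action of degree $k$ in
$Q+Q^{-1}$ requires order exactly $2k$.
\end{abstract}

\maketitle

{\it Introduction.}---A replica field theory is defined for an integer
number $n$ of replicas but is needed near $n=0$, and the passage between
the two has long been disputed \cite{VZ}. The exact approach
\cite{K-2002} makes this passage through a differential equation for the
partition function whose coefficients are polynomials in $n$. Osipov and
Kanzieper \cite{OK-2007}, building on Ref.~\cite{ASvM}, proposed a
general way to find such an equation, by combining the
Kadomtsev--Petviashvili equation with the Virasoro constraints. Their
scheme is formulated for $\beta=2$ integrals with any confinement
potential $V$ whose derivative is a ratio of two power series. For the
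bosonic $\sigma$ model of the chiral Gaussian unitary ensemble (chGUE) it
gave an equation of third order, reducible to Painlev\'e III. Whether the
elimination always closes was left aside in their later study of
characteristic polynomials \cite{OK-2010}.

Much is known about sufficient conditions. When $V'$ is rational, the
integrals are governed by finite isomonodromic systems
\cite{Magnus,TW,BEH}, which reduce to Painlev\'e equations in the
simplest cases \cite{FW}. These results bound the order of an equation
from above. The closest converse we know of is due to Hahn \cite{Hahn},
and concerns {\it linear} equations for the orthogonal polynomials. We
are not aware of an earlier necessary condition on $V$, or of a general
lower bound on the order, for nonlinear equations obeyed by these
partition functions.

This Letter supplies both, for the coupling $e^{-\omega\lambda}$ and for
$V'$ meromorphic in the plane. We show that no method can produce a
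closed algebraic equation unless $V'$ is rational. For rational $V'$ we
find the least order on the bosonic domain, with no genericity
assumption. We then carry both results over to single-trace deformations
of the chGUE $\sigma$ model at zero topological charge.

\medskip
{\it What a closed equation is and what it implies.}---Consider
\begin{equation}\label{Z}
 Z_n[w](\omega)=\frac1{n!}\int_{\mathcal D^n}\prod_{k=1}^n
 d\lambda_k\,w(\lambda_k)\,e^{-\omega\lambda_k}\,\Delta_n^2(\bm\lambda)
 =\det\big[(-\partial_\omega)^{i+j}Z_1\big]_{i,j=0}^{n-1},
 \qquad w=\lambda^\alpha e^{-V(\lambda)},
\end{equation}
for large real $\omega$. This is Eq.~(4) of Ref.~\cite{OK-2007} with the
simplest dependence on the physical parameter. Our standing assumptions
are as follows.
\begin{itemize}
\item The domain $\mathcal D\subset[0,\infty)$ is a finite union of
disjoint closed intervals, the first of which starts at $0$. It has
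$\varrho$ finite endpoints.
\item The exponent $\alpha>-1$ and the potential $V$ do not depend on
$n$. The function $V'$ is meromorphic in $\C$ and has no pole on
$\mathcal D$.
\item On $\mathcal D$ the potential is real and bounded below by a linear
function, and $V(0)=0$.
\end{itemize}

Put $h_n=\partial_\omega\log Z_n$. A {\it closed equation} of order $r$
is a relation
\begin{equation}\label{closed}
 P\big(n,\omega,h_n,h_n',\dots,h_n^{(r)}\big)=0,\qquad n=1,2,\dots,
\end{equation}
with one nonzero polynomial $P$. Equation (18) of Ref.~\cite{OK-2007} has
this form. Our lower bounds hold for a weaker notion. Define the {\it
closure order} $r_*$ as the least $r$ with the following property: for
some $D$ and infinitely many $n$, the functions
$\omega,h_n,\dots,h_n^{(r)}$ obey a nontrivial polynomial relation of
total degree at most $D$. Its coefficients may depend on $n$ in any way.
If there is no such $r$, we set $r_*=\infty$.

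For rational $V'$, let $d=\deg V'$ be the number of its poles on the
Riemann sphere, counted with multiplicity. Let $\iota$ be the number of
its finite simple poles with an integer residue.

\begin{theorem}\label{T1}
Under the standing assumptions, $r_*=\infty$ unless $V'$ is rational. If
$V'$ is rational, then
\begin{equation}\label{main}
 2d-\iota\;\le\;r_*\;\le\;2d-\iota+2(\varrho-1),
\end{equation}
and there is a closed equation \eqref{closed} whose order is at most the
right-hand side. In particular, $r_*=2d-\iota$ for
$\mathcal D=[0,\infty)$.
\end{theorem}

The obstruction need not be visible at any single $n$. Take
$\mathcal D=[0,\infty)$ and $w=(1+e^{-\lambda})/2$, so that
$V'=1/(1+e^\lambda)$. Every partition function
\begin{equation}
 Z_n=2^{-n}\det\Big[(i+j)!\,\big(\omega^{-i-j-1}+(\omega+1)^{-i-j-1}\big)
 \Big]_{i,j=0}^{n-1}
\end{equation}
is a rational function, and yet no closed equation of any order exists.
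Similarly, for rational $V'$ on the half-line, $Z_1$ obeys a linear
equation of order $d+1$. Each individual $h_n$ then obeys an algebraic
equation of order at most $d$, whereas uniformity in $n$ requires order
$2d-\iota$.

The lower bounds are read off from the expansion at $\omega\to+\infty$.
Write $-V=\sum_{j\ge1}t_j\lambda^j$ near the origin. Watson's lemma, the
Cauchy identity and the Laguerre average of a Schur function
\cite{Schur} give
\begin{equation}\label{schur}
 Z_n\sim\omega^{-n(n+\alpha)}\hat Z(n,\omega)
 \prod_{j=1}^n\Gamma(j)\Gamma(j+\alpha),\qquad
 \hat Z=\sum_\mu\frac{s_\mu(\bm t)}{\omega^{|\mu|}}
 \prod_{(i,j)\in\mu}\frac{(n+j-i)(n+\alpha+j-i)}{{\rm hook}(i,j)} .
\end{equation}
The sum runs over partitions, and $s_\mu(\bm t)$ has the power sums
$jt_j$. Thus $h_n$ has the expansion
$\hat h=-n(n+\alpha)/\omega+\partial_\omega\log\hat Z$, which may be
differentiated termwise and whose coefficients are polynomials in $n$.
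Transposing $\mu$ changes the sign of $j-i$ and replaces $t_j$ by
$(-1)^{j-1}t_j$. This yields a version of the familiar duality between
bosons and fermions,
\begin{equation}\label{dual}
 \hat h_V(n,\omega)=\hat h_{V^*}(-n-\alpha,\omega),\qquad
 V^*(\lambda)=-V(-\lambda).
\end{equation}
The series $\hat h$ is defined for every $V$ analytic at the origin.
Lemmas \ref{L2}--\ref{L5} concern formal series only. They use neither
reality of $V$ nor convergence of \eqref{Z}, and so apply to $V^*$ too.

\begin{lemma}\label{L1}
If $r_*\le r$, a nonzero polynomial $P(n,\omega,y_0,\dots,y_r)$ satisfies
\begin{equation}\label{formal}
 P(n,\omega,\hat h,\dots,\hat h^{(r)})=0
\end{equation}
identically in $n$. If $P$ has the least total degree, then it remains
nonzero at every $n\in\C$, and the linearisation
$L=\sum_{i=0}^r(\partial P/\partial y_i)(n,\omega,\hat h,\dots)\,
\partial_\omega^{\,i}$ is a nonzero operator.
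\end{lemma}

\begin{proof}
The monomials of degree at most $D$ in $\omega,\hat h,\dots,\hat h^{(r)}$
are finitely many Laurent series over $\C[n]$. If they were linearly
independent over $\C(n)$, a maximal minor of their coefficient matrix
would be a nonzero polynomial in $n$. They would then stay independent
for all but finitely many $n$, contrary to the assumption. A polynomial
$P$ of least degree has no factor $n-n_0$. It depends on some $y_i$, and
$\partial P/\partial y_i$, having lower degree, cannot vanish on
$\hat h$.
\end{proof}

{\it Why the potential must be rational.}---Call a series {\it
differentially algebraic} if it obeys a nontrivial polynomial
differential equation. We test Eq.~\eqref{formal} twice: (i) at $n=\infty$,
which limits the poles of $V'$, and (ii) at $n=1$, which limits its
growth.

\smallskip
(i) The first test uses the monodromy of the planar limit.

\begin{lemma}\label{L2}
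If $V'$ is meromorphic and $\hat h$ obeys \eqref{formal} with $P\ne0$,
then $V'$ has finitely many poles.
\end{lemma}

\begin{proof}
The series $\log\hat Z$ generates the joint cumulants of the traces
$\Tr X^j$ in the Laguerre ensemble. By the genus expansion \cite{genus},
the cumulant of $k$ traces of total degree $j$ is a polynomial in $n$ and
$n+\alpha$ of degree at most $j+2-k$, and the leading coefficient of
$\langle\Tr X^j\rangle$ in $n$ is the Catalan number. The coefficient of
$\omega^{-j}$ in $\log\hat Z$ is therefore
$t_j\binom{2j}{j}n^{j+1}/(j+1)+O(n^j)$. In the variable $x=n/\omega$,
\begin{equation}\label{planar}
 -\frac{\omega\hat h+n(n+\alpha)}{n}=M(x)+O(1/n),\qquad
 M(x)=\sum_{j\ge1}\frac{j\,t_j}{j+1}\binom{2j}{j}x^j,
\end{equation}
as a series in $x$ over $\C[1/n]$. This change of variables is
invertible, so \eqref{formal} becomes a nontrivial polynomial equation
for the left-hand side, with coefficients in $\C[1/n,x]$. Remove the
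common power of $1/n$ and set $1/n=0$. It follows that $M$ is
differentially algebraic, and hence so is
\begin{equation}
 F(x)=(xM)'=-\oint\frac{d\lambda}{2\pi i}\,
 \frac{V'(\lambda)}{\sqrt{1-4x/\lambda}} ,
\end{equation}
where the contour is a small circle of radius greater than $4|x|$.

Enlarge the circle to a radius $R$ that avoids the poles $a$ of $V'$.
Then $F$ is the sum of a function holomorphic in $4|x|<R$ and of the
residues
\[
 \phi_a(x)=\mathop{\rm Res}_{\lambda=a}V'(\lambda)(1-4x/\lambda)^{-1/2},
 \qquad |a|<R .
\]
Each $\phi_a$ is $(1-4x/a)^{-1/2}$ times a nonzero rational function with
no finite pole other than $a/4$. A loop around $a/4$ changes the sign of
$\phi_a$ and of no other term. Consequently the $\phi_a$ are linearly
independent, and $F-2\sum_{a\in S}\phi_a$ obeys the same equation as $F$
for every finite set $S$ of poles.

Let that equation have order $l$, and degree $k\ge1$ in the unknown and
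its derivatives. Let $\Phi$ be the symmetric $k$-linear form given by its
part of degree $k$. The alternating sum over the subsets of
$\{a_1,\dots,a_k\}$ shows that
\[
 \Phi(\bm\phi_{a_1},\dots,\bm\phi_{a_k})=0,\qquad
 \bm\phi_a=(\phi_a,\phi_a',\dots,\phi_a^{(l)}),
\]
whenever the $a_i$ are distinct. By the Wronskian criterion, any $l+1$ of
the vectors $\bm\phi_a$ form a basis over the field of meromorphic germs.
If there were $k(l+1)$ poles, we could choose $k$ disjoint bases and
conclude that $\Phi=0$, which is false.
\end{proof}

(ii) The second test uses a convolution equation in the Borel plane, a
standard device in summability theory \cite{Borel}. The estimate has to
be followed all the way to the singular directions.

\begin{lemma}\label{L3}
If $V'$ is meromorphic with finitely many poles and $\hat Z(1,\omega)$ is
differentially algebraic, then $V'$ is rational.
\end{lemma}

\begin{proof}
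Write $e^{-V}=\sum_kg_k\lambda^k$, so that
$y=\hat Z(1,\omega)=\sum_k(\alpha+1)_k\,g_k\,\omega^{-k}$. The Borel map
$\omega^{-k}\mapsto\lambda^{k-1}/(k-1)!$ sends $y-1$ to a function
$b(\lambda)$, which is the derivative of the Hadamard product of $e^{-V}$
and $(1-\lambda)^{-\alpha-1}$. By Hadamard's multiplication theorem, $b$
is holomorphic in the plane cut radially outwards from the poles of $V'$.
In that domain,
\begin{equation}\label{back}
 e^{-V(\lambda)}=1+\lambda\int_0^1(1-t)^\alpha\,b(t\lambda)\,dt .
\end{equation}

Take an equation of least degree for $y$. Multiply it by a power of
$\omega$ so that its linearisation at $y$ reads
$\sum_i[p_i+O(1/\omega)]\partial_\omega^{\,i}$, with constants $p_i$ not
all zero. Let $l$ exceed the degree in $\omega$ of the resulting
equation. Write $y=y_l+\omega^{-l}\eta$, where $y_l$ contains the terms
up to $\omega^{-l}$ and $\eta=O(1/\omega)$. Taylor expansion about $y_l$,
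followed by multiplication by $\omega^l$, gives
\[
 \sum_ip_i\,\eta^{(i)}=\sum_Ja_J(\omega)\prod_{i\in J}\eta^{(i)},\qquad
 a_J\in\omega^{-1}\C[\omega^{-1}],
\]
with $J$ running over finitely many multisets. For nonempty $J$ the bound
on $a_J$ follows from the choice of $l$. For empty $J$ it follows from
the equation itself. The Borel image of $\eta$ is $\check\eta=b^{(l)}$,
and throughout the cut plane
\begin{equation}\label{volt}
 \chi(\lambda)\,\check\eta(\lambda)=\sum_J\check a_J*
 \prod_{i\in J}^{*}\big[(-\lambda)^i\check\eta\big],\qquad
 \chi(\lambda)=\sum_ip_i(-\lambda)^i\not\equiv0 .
\end{equation}
Here the $\check a_J$ are polynomials, and all products on the right are
convolutions along $[0,\lambda]$.

Call a direction singular if it contains a pole of $V'$ or a nonzero root
of $\chi$. Consider a ray whose angular distance from these finitely many
directions is at least $\delta\in(0,1]$, and let $R\ge1$. Constants $C$
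below depend on neither the ray nor $R$. Fix a small $\varepsilon>0$ and
$B>\max_{|\lambda|\le\varepsilon}|\check\eta|$. On the ray,
$|\chi|\ge\delta^C/C$ for $|\lambda|\ge\varepsilon$.

Suppose that the inequality $|\check\eta|<Be^{\sigma|\lambda|}$ first
fails at $|\lambda|=t\le R$. Then $t>\varepsilon$. Every term on the
right of \eqref{volt} is at most $CR^Ce^{\sigma t}/\sigma$ there. The
factor $1/\sigma$ comes from the convolution with $\check a_J$ or, for
empty $J$, from $1\le e^{\sigma t}/(\sigma\varepsilon)$. This is a
contradiction if $\sigma$ is a large multiple of $(R/\delta)^C$.
Integrating $l$ times and using \eqref{back}, we obtain
$-{\rm Re}\,V\le C(|\lambda|/\delta)^C$ for $|\lambda|\ge1$. The
primitives of the principal parts of $V'$ obey a bound of the same form
in absolute value. Subtracting them from $V$ leaves an entire function
$W$ with
\begin{equation}\label{sector}
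 -{\rm Re}\,W(\lambda)\le C(|\lambda|/\delta)^C,\qquad|\lambda|\ge1 .
\end{equation}

Domar's argument \cite{Domar} removes $\delta$ from this bound. Consider
the harmonic function $\psi(z)=-R^{-C}{\rm Re}\,W(Rz)$ on the annulus
$1\le|z|\le3$. By \eqref{sector}, the set $\{\psi>T/2\}$ has area
$O(T^{-1/C})$, uniformly in $R$. If $\psi(z_0)\ge T$ and $\psi\le2T$ on
the disc of radius $\rho$ about $z_0$, the mean value property gives
$T\le T/2+O(T^{1-1/C}\rho^{-2})$. Hence $\psi$ exceeds $2T$ within a
distance $O(T^{-1/(2C)})$ of $z_0$. If $|z_0|=2$ and $T$ is above a
threshold independent of $R$, this step can be repeated indefinitely
inside the annulus, where $\psi$ is bounded. That is impossible.
Therefore $-{\rm Re}\,W(\lambda)\le O(|\lambda|^C)$, and $W$ is a
polynomial by the Borel--Carath\'eodory inequality.
\end{proof}

Lemmas \ref{L1}--\ref{L3} prove the first assertion of Theorem~\ref{T1}.

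\medskip
{\it The least order.}---From now on $V'$ is rational. We obtain (i) the
upper bound in \eqref{main} by counting parameters in the known Lax pair,
and (ii) the lower bound by constructing solutions of the operator $L$.

\smallskip
(i) Here we also allow complex weights. For each $n$ we take $\omega$ so
large that the Hankel determinants involved are nonzero. The final
equation extends to the remaining $\omega$ by analyticity.

Let $\pi_n$ be the monic orthogonal polynomials for $we^{-\omega\lambda}$,
and put $u=Z_{n+1}/Z_n$ and $v=Z_{n-1}/Z_n$. Let $Y(z)$ be the matrix
\cite{FIK} with first column $(\pi_n,\,v\pi_{n-1})^{\rm T}$ and with
second column obtained from the first by the map
$\pi\mapsto\int_{\mathcal D}d\lambda\,\pi we^{-\omega\lambda}/(z-\lambda)$.
It has unit determinant, and
\begin{equation}\label{Y}
 Y\sim\left[1+\frac1z\begin{pmatrix}h_n&u\\v&-h_n\end{pmatrix}
 +\cdots\right]z^{n\sigma_3},\qquad z\to\infty .
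\end{equation}
Let $A$ be the monic polynomial with simple zeros at the finite endpoints
and with zeros at the finite poles of $V'$, of the same orders. Then
$H=A\,\partial_z\log(we^{-\omega z})$ is a polynomial of degree
$N=d+\varrho$. Denote its leading coefficient by $H_0$. Put
$\Psi=Y(we^{-\omega z})^{\sigma_3/2}$ and
$\mathcal A=\partial_z\Psi\,\Psi^{-1}$. Since $Aw$ vanishes at the finite
endpoints, $\mathcal P=A\mathcal A$ is a traceless polynomial matrix, and
\begin{equation}\label{curve}
 \mathcal P_{11}^2+\mathcal P_{12}\mathcal P_{21}=H^2/4+AT
\end{equation}
for a polynomial $T$; see Eqs.~(17) and (20) of Ref.~\cite{Magnus}. The
dependence on $\omega$ is the Toda flow
\begin{equation}\label{flow}
 \partial_\omega\mathcal A=\partial_z\mathcal B+[\mathcal B,\mathcal A],
 \qquad
 \mathcal B=\partial_\omega\Psi\,\Psi^{-1}
 =\begin{pmatrix}-z/2&u\\-v&z/2\end{pmatrix}.
\end{equation}
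Inserting \eqref{Y} into the definition of $\mathcal A$, we find
\begin{align}
 \mathcal P_{11}&=H/2+nA/z+O(z^{N-2}), &
 \mathcal P_{12}&=-H_0\,u\,z^{N-1}+\cdots,\nonumber\\
 T&=H\,(n/z-h_n/z^2)+n^2A/z^2+O(z^{N-3}), &
 \mathcal P_{21}&=H_0\,v\,z^{N-1}+\cdots.\label{top}
\end{align}
By \eqref{flow} and \eqref{top}, $h_n$ and each of its derivatives are
fixed rational functions of $n$, $\omega$ and the coefficients of
$\mathcal P$. These functions are invariant under diagonal conjugation of
$\mathcal P$.

For given $n$ and $\omega$, Eq.~\eqref{top} leaves $N-1$ free
coefficients in each of $\mathcal P_{11}$ and $T$. Through \eqref{curve}
they determine the nonzero polynomial $\mathcal P_{12}\mathcal P_{21}$,
and hence $\mathcal P$ up to diagonal conjugation and finitely many
choices. Thus $2N-2$ parameters suffice.

Integer residues allow a saving. Start from the weight with the
corresponding $\iota$ rational factors deleted, which needs
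$2(d-\iota+\varrho-1)$ parameters. Restore these factors one linear term
at a time. Multiplication and division of $w$ by $\lambda-a$ act as the
Schlesinger transformations \cite{JM}
\begin{align}
 Y&\to\begin{pmatrix}z-a+u\zeta&-u\\-\zeta&1\end{pmatrix}Y\,
 {\rm diag}\Big(\frac1{z-a},1\Big), &
 \zeta&=\frac{Y_{21}(a)}{Y_{11}(a)},\label{up}\\
 Y&\to\begin{pmatrix}1&-\zeta\\-v&z-a+v\zeta\end{pmatrix}Y\,
 {\rm diag}\Big(1,\frac1{z-a}\Big), &
 \zeta&=\frac{Y_{12}(a)}{Y_{22}(a)} .\nonumber
\end{align}
Indeed, the right-hand sides have the required jump and behaviour at
infinity, and acquire no pole at $a$. The new $\mathcal A$ is a rational
function of the old one and of $\zeta$. Only the first step at a given
point $a$ adds a parameter. Afterwards $w\sim(\lambda-a)^\gamma$ with
$\gamma\ne0$, and the two columns of $Y(a)$ are eigenvectors of
${\rm Res}_a\mathcal A$ with the distinct eigenvalues $\pm\gamma/2$.

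The total is $r=2d-\iota+2(\varrho-1)$ parameters. All points
$(n,\omega,h_n,\dots,h_n^{(r)})\in\C^{r+3}$ therefore lie in one
constructible set of dimension at most $r+2$. A nonzero polynomial
vanishing on this set is the required closed equation.

\smallskip
(ii) Let $f$ be the termwise Laplace transform of $w$, that is, the
asymptotic series of $Z_1$. Let $\iota_+$ count the simple poles of $V'$
with a negative integer residue, which are zeros of $w$, and put
$s=d-\iota_+$. We first show that any homogeneous equation for $f$ is
also satisfied after $s$ instanton terms are switched on.

\begin{lemma}\label{L4}
There are formal series $f_j=e^{q_j}\omega^{b_j}(1+\cdots)$ in powers of
$\omega^{-1/\ell}$, for some integer $\ell$, and analytic germs
$c_j(\epsilon)\not\equiv0$ with $c_j(0)=0$, where $j=1,\dots,s$, with the
following properties.
\begin{itemize}
\item The $q_j$ are distinct polynomials in $\omega^{1/\ell}$ without
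constant term, and $-q_j'=\xi_j\omega^{\kappa_j}+\cdots$ with $\xi_j\ne0$
and $\kappa_j\ge0$.
\item For small $\epsilon$, the sum $f+\sum_jc_j(\epsilon)f_j$ obeys every
homogeneous polynomial differential equation over $\C(\omega)$ that $f$
obeys.
\end{itemize}
\end{lemma}

\begin{proof}
Write $w=pw_0$, where the polynomial $p$ collects the $\iota_+$ zeros.
Write $w_0'/w_0=B/A$ with $A=\lambda\prod_a(\lambda-a)^{m_a}$, where now
$a$ runs over the remaining finite poles of $V'$ and $m_a$ are their
orders. Let $m_\infty\ge0$ be the order of the pole at infinity. The
transform $\varphi_0$ of $w_0$ is annihilated by
\begin{equation}\label{lin}
 (A'+B)(-\partial_\omega)-\omega A(-\partial_\omega).
\end{equation}
This operator has order $s+1$ and at most one finite singular point.

Its formal solutions at infinity follow from the Newton polygon
\cite{vdPS}, applied also after extracting each factor $e^{-a\omega}$.
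Besides $\varphi_0$, their exponents are:
\begin{itemize}
\item $q=-a\omega$, for each $a$ with $m_a=1$;
\item $q=-a\omega+c\,\omega^{1-1/m_a}+\cdots$ with $m_a$ distinct values
of $c$, for each $a$ with $m_a\ge2$;
\item $q=c\,\omega^{1+1/m_\infty}+\cdots$ with $m_\infty$ distinct nonzero
values of $c$.
\end{itemize}
These $s$ exponents are distinct and nonzero. We obtain a basis
$\varphi_0,\dots,\varphi_s$ free of logarithms.

The series $\varphi_0$ obeys no homogeneous linear equation of order at
most $s$ over $\C(\omega)$. Otherwise some nonzero polynomial
$\Pi=\sum_k\omega^k\Pi_k(\lambda)$, of degree at most $s$ in $\lambda$,
would make the transform of $\Pi w_0$ vanish. Inverting the transform
gives $\sum_k\partial_\lambda^k(\Pi_kw_0)=0$. Integration by parts then
shows that $\Pi w_0e^{-\omega\lambda}
=\partial_\lambda(Sw_0e^{-\omega\lambda})$, or
\begin{equation}\label{exact}
 \Pi=\partial_\lambda S+(B/A-\omega)S,
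\end{equation}
where $S$ is rational in $\lambda$ with finite poles only at zeros of
$A$. The right-hand side must have no finite pole. If $m_a\ge2$, this
forces $S$ to vanish at $a$ to order at least $m_a$. At a simple zero of
$A$, where $w_0$ has the exponent $\gamma$, the order $k$ of $S$ can be
nonpositive only if $k+\gamma=0$. At $a\ne0$ this is excluded by the
choice of $p$. At the origin it would make $\alpha$ a nonnegative integer,
and the transform of $\Pi w_0$ would equal $-(Sw_0)(0)\ne0$. Hence $S$ is
a nonzero polynomial divisible by $A$. Then \eqref{exact} gives
$\deg_\lambda\Pi\ge\deg A+m_\infty=s+1$, a contradiction.

Let $G$ be the differential Galois group of \eqref{lin} over
$\C(\omega)$, and $G^0$ its identity component. We use three standard
facts \cite{vdPS}. Subspaces invariant under $G$ are solution spaces of
right factors of the operator. The quotient $G/G^0$ is the Galois group
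of the algebraic part of the solution field. The formal monodromy at
infinity belongs to $G$.

By the first fact and the preceding paragraph, $G\varphi_0$ spans all
solutions. The algebraic part of the solution field is ramified only over
infinity and at most one finite point $\omega_0$, so it is generated by a
root of $\omega-\omega_0$. Hence $G/G^0$ is generated by the formal
monodromy, which only multiplies $\varphi_0$ by a constant. It follows
that $G^0\varphi_0$ also spans all solutions. For a generic one-parameter
subgroup $g_\epsilon$, the vector $g_\epsilon\varphi_0$ is therefore
proportional to $\varphi_0+\sum_jc_j(\epsilon)\varphi_j$, with no $c_j$
identically zero.

Finally apply $p(-\partial_\omega)$, which commutes with $G$ and sends
$\varphi_0$ to $f$. It annihilates no $\varphi_j$, because $p(a)\ne0$ at
the remaining poles. Normalising the images gives the $f_j$.
\end{proof}

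Lemma~\ref{L4} does not let the $c_j$ vary independently. A resonance
such as $q_2=2q_1$ could tie $c_2$ to $c_1^2$, and the second instanton
would then escape the linearised equation. Uniformity in $n$ removes this
difficulty. Put $\mathcal R=\C[n]((\omega^{-1/\ell}))$ and
\begin{equation}\label{E}
 E_j=\gamma_n^{-1}\,\omega^{2n-1+\alpha}\,
 (\xi_j\omega^{\kappa_j})^{2n-2}f_j,\qquad
 \gamma_n=\Gamma(n)\Gamma(n+\alpha).
\end{equation}
Note that $E_j'/E_j\in\mathcal R$.

\begin{lemma}\label{L5}
Let $L$ be the linearisation of a relation \eqref{formal}. For each
$j=1,\dots,s$ there is $U_j=1+\cdots\in\mathcal R$ such that
$L\,(E_jU_j)'=0$ identically in $n$.
\end{lemma}

\begin{proof}
For a positive integer $n$, let $\mathsf H$ and $\mathsf H_j$ be the
Hankel matrices in \eqref{Z} built from $f$ and $f_j$. The reproducing
kernel $K(x,y)=\sum_{i,k}x^i(\mathsf H^{-1})_{ik}y^k$ is the formal series
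\begin{equation}\label{K}
 K(x,y)=\frac{Z_{n-1}[(x-\lambda)(y-\lambda)w]}{Z_n[w]}
 =\frac{\omega^{2n-1+\alpha}(xy)^{n-1}}{\gamma_n}
 \Big[1+\sum_{l\ge1}\frac{K_l(n,1/x,1/y)}{\omega^{l}}\Big].
\end{equation}
The $K_l$ are polynomials, by \eqref{schur} with $t_k$ shifted by
$-(x^{-k}+y^{-k})/k$. Furthermore,
\begin{equation}\label{mom}
 (-\partial_\omega)^lf_j=(\xi_j\omega^{\kappa_j})^lf_j\,v_j(l,\omega),
\end{equation}
where $v_j=1+\cdots$ is a series in $\omega^{-1/\ell}$ with coefficients
polynomial in $l$. To see this, differentiate once more. Each coefficient
of $v_j(l+1)-v_j(l)$ is then a combination of earlier coefficients of
$v_j(l)$, with factors at most linear in $l$.

The trace of
$\mathsf H^{-1}\mathsf H_{j_1}\cdots\mathsf H^{-1}\mathsf H_{j_k}$ is
obtained from $K(x_1,x_2)\cdots K(x_k,x_1)$ by replacing each power
$x_i^l$ with $(-\partial_\omega)^lf_{j_i}$. Equations \eqref{K} and
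\eqref{mom} thus give, in multi-index notation,
\begin{equation}\label{trans}
 \log\det\Big(\mathsf H+\sum_jc_j\mathsf H_j\Big)=\log\det\mathsf H
 +\sum_{\bm k\ne0}\bm c^{\bm k}\bm E^{\bm k}U_{\bm k},\qquad
 U_{\bm k}\in\mathcal R .
\end{equation}
The coefficient $U_j$ of $c_jE_j$ starts with $1$. Substituting the
$\omega$ derivative of \eqref{trans} into $P$ produces
$\sum_{\bm k\ne0}\bm c^{\bm k}\bm E^{\bm k}P_{\bm k}$ with
$P_{\bm k}\in\mathcal R$. The coefficient of $c_j$ is
$E_jP_j=L(E_jU_j)'$.

At each positive integer $n$, Eq.~\eqref{formal} multiplied by a power of
$\det\mathsf H$ is a homogeneous equation for $f$. By Lemma~\ref{L4}, the
sum just found vanishes at $\bm c=\bm c(\epsilon)$. Extract a power of
$\epsilon$ that occurs in $c_j(\epsilon)$, and keep the terms with the
exponential factor $e^{q_j}$. This gives a finite relation
\begin{equation}\label{sep}
 \sum_{\bm k}\gamma_n^{-|\bm k|}\,\zeta_{\bm k}^{\,n}\,
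 \omega^{\,n\sigma_{\bm k}+b_{\bm k}}\,\tilde P_{\bm k}(n,\omega)=0,
 \qquad n=1,2,\dots
\end{equation}
Here $\tilde P_{\bm k}\in\mathcal R$, the numbers $\zeta_{\bm k}\ne0$ and
$b_{\bm k}$ do not depend on $n$, and
$\sigma_{\bm k}=2\sum_ik_i(1+\kappa_i)$. Since the $q_i$ are distinct,
exactly one term has $|\bm k|=1$. Its $\tilde P_{\bm k}$ is a nonzero
multiple of $P_j$.

Consider the terms with the largest $\sigma_{\bm k}$, say $\sigma$. For a
fixed $b$ and large $n$, no other term contains the power
$\omega^{n\sigma+b}$. Its coefficient in this group therefore vanishes
for all large $n$. That coefficient is a finite combination of the
sequences $\gamma_n^{-k}\zeta^n$ with polynomial coefficients. For
distinct pairs $(k,\zeta)$ these are hypergeometric terms with
nonrational ratios, and so are linearly independent over $\C(n)$
\cite{PWZ}. Thus the terms of the group with any given $|\bm k|$ cancel
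identically. Delete the group and repeat. The single term with
$|\bm k|=1$ must vanish on its own, so $P_j=0$.
\end{proof}

We can now count. Suppose that $r_*\le r$, and take $P$ and $L\ne0$ from
Lemma~\ref{L1}. Lemma~\ref{L5} gives $d-\iota_+$ solutions of $L$ with
logarithmic derivatives
\begin{equation}\label{plus}
 q_j'+\frac{2(1+\kappa_j)\,n+{\rm const}}{\omega}+o(1/\omega).
\end{equation}
By the duality \eqref{dual}, the same $P$ annihilates $\hat h_{V^*}$ at
the replica number $-n-\alpha$. The derivative of $V^*$ has the same
degree as $V'$ and the opposite residues. Lemma~\ref{L5} therefore gives
another $d-(\iota-\iota_+)$ solutions of the {\it same} operator, with
logarithmic derivatives
\begin{equation}\label{minus}
 (q_j^*)'+\frac{-2(1+\kappa_j^*)\,n+{\rm const}}{\omega}+o(1/\omega).
\end{equation}
They are counterparts of the anti-eigenvalue instantons found in
large-$N$ matrix models \cite{MSS}.

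In the field $\mathcal F=\C(n)((\omega^{-1/\ell}))$, every logarithmic
derivative has the form $c/\omega+o(1/\omega)$ with rational $c$. No two
of the series \eqref{plus} and \eqref{minus} differ by such an
expression. Within one family the exponents $q$ differ, and between the
families the coefficients of $n/\omega$ have opposite signs. So
$\mathcal F[\partial_\omega]/\mathcal F[\partial_\omega]L$ has
$2d-\iota$ pairwise nonisomorphic quotients of rank one, and maps onto
their direct sum. Its rank is at most $r$. Hence $r\ge2d-\iota$, which
completes the proof of Theorem~\ref{T1}.

\medskip
{\it Chiral GUE and its deformations.}---We now turn to the $\sigma$
model of Ref.~\cite{OK-2007} at zero topological charge, and to its
compact partner. With a single-trace term added to the action, they read
\begin{equation}\label{sigma}
 \mathcal Z_n^{\pm}(\omega)=\int d\mu_\pm(Q)\,
 e^{-\omega\Tr X-\Tr V(X)},\qquad
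 X=\pm\Big(\frac{Q+Q^{-1}}2-1\Big).
\end{equation}
For bosons (upper sign), $Q$ runs over the positive definite Hermitian
$n\times n$ matrices, $d\mu_+=dQ/\det^nQ$, and the spectrum of $X$ lies
in $\mathcal D_+=[0,\infty)$. For fermions (lower sign), $d\mu_-$ is the
Haar measure on ${\rm U}(n)$ and $\mathcal D_-=[0,2]$. At $V=0$,
$\mathcal Z_n^+$ is Eq.~(16) of Ref.~\cite{OK-2007} with $\nu=0$, up to
the factor $e^{n\omega}$. The closure order is now defined through
$\partial_\omega\log\mathcal Z_n^\pm$.

\begin{theorem}\label{T2}
Let $V$ satisfy the standing assumptions on $\mathcal D_\pm$, and let
$V'$ be regular at $\lambda=\mp2$, that is, at $Q=-1$. Then the model
\eqref{sigma} has $r_*=\infty$ unless $V'$ is rational. If $V'$ is
rational, then $r_*=2d+2-\iota$, and a closed equation \eqref{closed} of
this order exists.
\end{theorem}

\begin{proof}
Write the eigenvalues of $Q$ as $e^\theta$ or $e^{i\theta}$. By the
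Andr\'eief identity, $\mathcal Z_n^\pm$ is a Gram determinant of
exponentials with the frequencies $-\frac{n-1}2,\dots,\frac{n-1}2$. The
weight is even in $\theta$, so even and odd combinations decouple, as in
the classical factorisation of Toeplitz determinants \cite{BR}. With
$w_\pm=[\lambda(2\pm\lambda)]^{-1/2}e^{-V}$ on $\mathcal D_\pm$, and up to
constants,
\begin{equation}\label{fact}
 \mathcal Z_{2m+1}^\pm=Z_{m+1}[w_\pm]\;Z_m[\lambda(2\pm\lambda)w_\pm],
 \qquad
 \mathcal Z_{2m}^\pm=Z_m[\lambda w_\pm]\;Z_m[(2\pm\lambda)w_\pm].
\end{equation}
For rational $V'$, the potential of $w_\pm$ has one additional simple
pole in its derivative, with residue $1/2$. Thus $d$ becomes $d+1$ and
$\iota$ is unchanged.

{\it Upper bound.} The matrix $\mathcal A$ of the weight $w_\pm$ at size
$m$ depends on $2(d+1)-\iota$ parameters. For fermions the second
endpoint coincides with the additional pole, and one simple zero of $A$
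serves both. The other three weights in \eqref{fact} follow from
\eqref{up} at $a=0$ and $a=\mp2$. At these points the first column of
$Y$ is an eigenvector of the traceless matrix ${\rm Res}_a\mathcal A$
with eigenvalue $-1/4$, so no parameter is added. Also
$h_{m+1}=h_m+\partial_\omega\log u$ is determined by $\mathcal A$ through
\eqref{flow} and \eqref{top}. We obtain one equation for each parity of
$n$, and their product holds for all $n$.

{\it Lower bound.} Suppose that $r_*\le r$. One parity occurs infinitely
often, and Lemma~\ref{L1} applies to the corresponding product
\eqref{fact}, with $m$ in place of $n$. Apply \eqref{dual} to each
factor, with $\alpha=1/2$ or $-1/2$. This exchanges the two products in
\eqref{fact} and the two signs, and replaces $(m,V)$ by
$(-m-\frac12,V^*)$. It is therefore enough to treat odd $n$.

The potentials of the two factors add up to $2V$, so the planar limit
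\eqref{planar} of the product is $2M$. The proof of Lemma~\ref{L2} shows
that $V'$ has finitely many poles. At $m=0$ the product is $Z_1[w_\pm]$,
and Lemma~\ref{L3} shows that $V'$ is rational.

Now apply Lemma~\ref{L4} to the transform $f$ of $w_\pm$. Both factors in
either product \eqref{fact} are homogeneous differential polynomials in
$f$, and each has an expansion \eqref{trans}. Compare their monomials
\eqref{E}. The $E_j$ of the second factor equals that of the first
multiplied by an $m$-independent series of size $O(1/\omega)$, and by $m$
for odd $n$ or $m-\frac12$ for even $n$. The sum of the two expansions
therefore again has the form \eqref{trans}, with $U_j=1+\cdots$. The rest
of the proof of Lemma~\ref{L5} uses only this form. Applying it to the
product and to its dual, and counting as before, gives
$r\ge2(d+1)-\iota$.
\end{proof}

If the action in \eqref{sigma} is a polynomial of degree $k$ in
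$Q+Q^{-1}$, then $d=k-1$ and $\iota=0$, so that
\begin{equation}
 r_*=2k
\end{equation}
for bosons and fermions alike. The fermionic integrals of this kind are
the unitary matrix models of Ref.~\cite{PS}. For $k=1$, the second-order
Painlev\'e III description of the chGUE cannot be lowered. The case $k=2$
is the term $\Tr(Q^2+Q^{-2})$, through which the lattice spacing enters
the chiral Lagrangian of Wilson fermions \cite{DSV}. At any fixed nonzero
value of this coupling, no closed equation in $\omega$ of order three or
less exists, however the constraints are combined.

These results leave the chGUE calculation of Ref.~\cite{OK-2007} intact
and show how far it can be extended within the class considered here. We
have not determined $r_*$ inside the range \eqref{main} when
$\varrho>1$. Nonzero topological charge, and potentials whose derivative
has branch points, are not covered either.

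\begin{thebibliography}{99}

\bibitem{VZ} J.~J.~M. Verbaarschot and M.~R. Zirnbauer, J. Phys. A
{\bf 18}, 1093 (1985).

\bibitem{K-2002} E. Kanzieper, Phys. Rev. Lett. {\bf 89}, 250201 (2002);
for a review, see arXiv:0909.3198.

\bibitem{OK-2007} V.~Al. Osipov and E. Kanzieper, {\it Are bosonic
replicas faulty?}, Phys. Rev. Lett. {\bf 99}, 050602 (2007),
arXiv:0704.2968.

\bibitem{ASvM} M. Adler, T. Shiota, and P. van Moerbeke, Phys. Lett. A
{\bf 208}, 67 (1995).

\bibitem{OK-2010} V.~Al. Osipov and E. Kanzieper, Ann. Phys. (N.Y.)
{\bf 325}, 2251 (2010), arXiv:1003.0757; see the footnote following
Eq.~(2.23).

\bibitem{Magnus} A.~P. Magnus, J. Comput. Appl. Math. {\bf 57}, 215
(1995). Equation numbers refer to arXiv:math/9307218.

\bibitem{TW} C.~A. Tracy and H. Widom, Commun. Math. Phys. {\bf 163}, 33
(1994).

\bibitem{BEH} M. Bertola, B. Eynard, and J. Harnad, Commun. Math. Phys.
{\bf 263}, 401 (2006).

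\bibitem{FW} P.~J. Forrester and N.~S. Witte, Commun. Math. Phys.
{\bf 219}, 357 (2001); Commun. Pure Appl. Math. {\bf 55}, 679 (2002).

\bibitem{Hahn} W. Hahn, Monatsh. Math. {\bf 95}, 269 (1983).

\bibitem{Schur} I.~G. Macdonald, {\it Symmetric Functions and Hall
Polynomials}, 2nd ed. (Oxford University Press, 1995); P.~J. Hanlon,
R.~P. Stanley, and J.~R. Stembridge, Contemp. Math. {\bf 138}, 151
(1992).

\bibitem{genus} P. Di Francesco, Nucl. Phys. B {\bf 648}, 461 (2003). The
expansion is derived for integer $\alpha$, and extends to all $\alpha$
because the coefficients in \eqref{schur} are polynomials in $\alpha$.

\bibitem{Borel} B.~L.~J. Braaksma, Ann. Inst. Fourier {\bf 42}, 517
(1992); O. Costin, Duke Math. J. {\bf 93}, 289 (1998).

\bibitem{Domar} Y. Domar, Ark. Mat. {\bf 3}, 429 (1958).

\bibitem{FIK} A.~S. Fokas, A.~R. Its, and A.~V. Kitaev, Commun. Math.
Phys. {\bf 147}, 395 (1992).

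\bibitem{JM} M. Jimbo and T. Miwa, Physica D {\bf 2}, 407 (1981).

\bibitem{vdPS} M. van der Put and M.~F. Singer, {\it Galois Theory of
Linear Differential Equations} (Springer, Berlin, 2003), Chaps.~1--3.

\bibitem{PWZ} M. Petkov\v{s}ek, H.~S. Wilf, and D. Zeilberger, {\it A=B}
(A~K Peters, Wellesley, 1996).

\bibitem{MSS} M. Mari\~no, R. Schiappa, and M. Schwick, {\it New
instantons for matrix models}, arXiv:2210.13479.

\bibitem{BR} See, e.g., J. Baik and E.~M. Rains, Duke Math. J.
{\bf 109}, 1 (2001).

\bibitem{PS} V. Periwal and D. Shevitz, Phys. Rev. Lett. {\bf 64}, 1326
(1990).

\bibitem{DSV} P.~H. Damgaard, K. Splittorff, and J.~J.~M. Verbaarschot,
Phys. Rev. Lett. {\bf 105}, 162002 (2010).

\end{thebibliography}
\end{document}
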